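\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\CCP}{\mathcal{CCP}}
\newcommand{\Mb}{\mathsf M}
\newcommand{\Xb}{\mathsf X}
\newcommand{\Qb}{\mathsf Q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\bt}{\mathbf t}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Local completability forces approximate set-completely positive completion of arrowhead matrices: the sharp exponents}
\author{Claude}
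\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial arrowhead matrix of width one consists of a head of order $n$ and any number of leaves. It may lack a completely positive completion even though the head together with any single leaf is completely positive. We ask what follows if the head can be completed together with any $k$ leaves. For $n\ge2$, no value of $k$ guarantees a completion. However, the relative entrywise distance to a completable matrix tends to zero as $k$ grows, uniformly in the number of leaves, and we determine how fast. For $n\geq3$ the worst-case distance is $k^{-(n+4)/(2n-2)}$ up to logarithmic factors, for the nonnegative orthant and for every other polyhedral ground cone. For $n=2$ this formula suggests $k^{-3}$, but the order for the orthant is exactly $k^{-5}$. Second-order cones of dimension at least seven converge more slowly than polyhedral ones.
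\end{abstract}

\section{Introduction}

Sparse conic relaxations replace a constraint on a large matrix by constraints on some of its principal submatrices. What is lost in this step is a question of matrix completion. For the positive semidefinite cone nothing is lost if the specification graph is chordal \cite{GJSW}, whereas the completely positive cone requires a block-clique graph \cite{DJ}.

Arrowhead patterns lie between these two classes. They arise in two-stage quadratic optimization \cite{BGMP,G23}, where a block of shared variables (the \emph{head}) interacts with many variables that do not interact with each other (the \emph{leaves}). Completion can fail already for a head of order two and two leaves \cite[Example 2.23]{BSM}. Gabl \cite[Theorem 10]{G25} recently proved that it succeeds, also over general ground cones, if the blocks formed by the head and one leaf satisfy certain additional linear equations.

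In this text we impose no equations and inspect more leaves instead. Suppose that the head can be completed together with any $k$ leaves, where different choices of leaves may use unrelated completions. Is there a Helly-type theorem, that is, a $k$ depending only on the head for which the whole matrix must be completable? If not, how far from completable can it be? Writing $\delta_k(\KK)$ for the largest relative entrywise distance when the head has ground cone $\KK$, we prove that
\[
\delta_k(\R^2_+)=\Theta(k^{-5}),\qquad
\delta_k(\KK)=k^{-\frac{n+4}{2n-2}+o(1)}\quad\text{for polyhedral $\KK$ of dimension } n\ge3 .
\]
For classical complete positivity with $n=2,3,4,5,6$, the exponents are thus $5,\frac74,\frac43,\frac98,1$.

We know of no earlier bounds on $\delta_k$. The results in \cite{DJ,G23,G25} concern exact completion and do not measure distances. The closest quantitative work deals with the semidefinite cone: approximate completion on nonchordal graphs in \cite{BS}, and matrices whose $k\times k$ principal submatrices are semidefinite in \cite{BDMS}. The dimension-free Helly theorem of \cite{ABMT} gives the rate $k^{-1/2}$ for convex sets in a Euclidean ball. Our exponent for $n\ge3$ is known in a different role, as the optimal rate of approximation by sums of squared positive parts of linear forms. There, the uniform upper bound is due to Siegel \cite{Sie}, who built on Matou\v sek \cite{Mat}, and lower bounds are given in \cite{SX,Sie}. We use their discrepancy method for our upper bound. Their lower bounds do not transfer to completion: for $n=2$ the approximation exponent is $3$, while ours is $5$.

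\subsection{Notation and preliminaries}

We write $\irg{l}{k}=\{l,\dots,k\}$, $t_+=\max\{t,0\}$, $|\cdot|$ for the Euclidean norm and $\bullet$ for the Frobenius product. The \emph{ground cone} $\KK\subseteq\R^n$ is closed and convex with nonempty interior, and $n\geq2$. We put
\[
d=n-1,\qquad \alpha=\frac12+\frac5{2d}=\frac{n+4}{2n-2}.
\]
The set-completely positive cone $\CPP(\KK)$ consists of the finite sums of matrices $\x\x\T$ with $\x\in\KK$. Unless stated otherwise, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\KK$. We need two known tools.

\begin{prop}\label{prop:tools}
The following statements hold.
\begin{enumerate}
\item[a)] Let $\vv_j\in\R^N$ and $\lambda_j\ge0$ be finitely many vectors and numbers with $\sum_j e^{-\lambda_j^2/16}\le N/16$. Then there is a $\chi\in[-1,1]^N$ with at least $N/4$ entries equal to $-1$ and $|\vv_j\T\chi|\le\lambda_j|\vv_j|$ for all $j$.
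\item[b)] Consider a random variable with values in $[-1,1]$ and second moment at most $v$. With probability at least $1-2e^{-\lambda}$, the average of $r$ independent copies is within $O(\sqrt{v\lambda/r}+\lambda/r)$ of the expectation.
\end{enumerate}
\end{prop}
\begin{proof}
For a), apply the partial coloring lemma \cite[Theorem 4]{LM} with starting point zero, let its accuracy parameter tend to zero, and replace $\chi$ by $-\chi$ if necessary. Statement b) is Bernstein's inequality \cite{BLM}.
\end{proof}

\subsection{Locally completable arrowhead matrices}

A partial arrowhead matrix with $S$ leaves has the form
\[
\Mb=\begin{bmatrix}
\Xb&\z_1&\cdots&\z_S\\
\z_1\T&Y_1&&*\\
\vdots&&\ddots&\\
\z_S\T&*&&Y_S
\end{bmatrix},
\]
where $\Xb$ is symmetric of order $n$, $\z_i\in\R^n$ and $Y_i\in\R$. Let $\|\Mb\|$ be the largest absolute value of a specified entry. The partial matrices with a completion in $\CPP(\KK\times\R^S_+)$ form a convex cone $\CCP^S$, which is closed \cite[proof of Theorem 5]{G25}. Let $\LL^S_k$ be the cone of those $\Mb$ whose restriction to the head and any set of at most $k$ leaves is completable. Then
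\[
\LL^S_1\supseteq\LL^S_2\supseteq\dots\supseteq\LL^S_S=\CCP^S ,
\]
and $\LL_1^S$ is the cone called $\mathcal{PCP}$ in \cite{G25}. With distances measured in $\|\cdot\|$, we define
\[
\delta_k(\KK)=\sup\left\{\dist(\Mb,\CCP^S)\colon S\ge1,\ \Mb\in\LL_k^S,\ \|\Mb\|\le1\right\}.
\]
This number is at most $1$ and nonincreasing in $k$, so it suffices to prove our estimates for large $k$. Applying an invertible linear map to $\KK$ changes it by at most a factor independent of $k$.

\subsection{From completion to copositive forms}

An \emph{arrowhead form} is a quadratic form
\[
p(\x,\y)=q(\x)+\sum_{i=1}^S\left(c_iy_i^2-2y_i\bb_i\T\x\right),\qquad q(\x)=\x\T\Qb\x .
\]
It is \emph{copositive} if it is nonnegative on $\KK\times\R^S_+$. It acts on partial matrices by
\[
\langle p,\Mb\rangle=\Qb\bullet\Xb+\sum_i a_i,\qquad a_i=c_iY_i-2\bb_i\T\z_i ,
\]
and has the dual norm $\|p\|=\sum_{j,l}|Q_{jl}|+\sum_i(|c_i|+2\|\bb_i\|_1)$. If $c_i>0$, we put $f_i(\x)=(\bb_i\T\x)_+^2/c_i$.

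\begin{lem}\label{lem:dual}
Consider arrowhead forms with all $c_i>0$.
\begin{enumerate}
\item[a)] $\dist(\Mb,\CCP^S)$ is the supremum of $-\langle p,\Mb\rangle$ over such forms that are copositive and have $\|p\|\le1$.
\item[b)] The form $p$ is copositive if and only if $q\ge\sum_if_i$ on $\KK$.
\item[c)] Let $\Mb\in\LL_k^S$ and let $\rho\in\R^S_+$ have at most $k$ nonzero entries. If $\x\T\Qb'\x\ge\sum_i\rho_if_i(\x)$ on $\KK$, then $\Qb'\bullet\Xb+\sum_i\rho_ia_i\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
The copositive arrowhead forms are the dual cone of $\CCP^S$, and those with all $c_i>0$ are dense in it. So a) is the dual formula for the distance to a closed convex cone. Minimizing over $\y\ge0$ gives b). In c), the form with coefficients $\Qb',\rho_ic_i,\rho_i\bb_i$ is copositive by b) and involves at most $k$ leaves.
\end{proof}

\subsection*{Contribution and outline}

Section~\ref{sec:upper} contains the upper bound for polyhedral ground cones (Theorem~\ref{thm:upper}). In Section~\ref{sec:lower} we prove a lower bound with the same exponent for every ground cone with $n\ge3$ (Theorem~\ref{thm:lower}). Section~\ref{sec:two} settles the case $\KK=\R^2_+$ without logarithmic loss (Theorem~\ref{thm:two}). We discuss nonpolyhedral cones in Section~\ref{sec:general} and relaxation gaps in Section~\ref{sec:appl}.

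\section{An upper bound for polyhedral ground cones}\label{sec:upper}

In view of Lemma~\ref{lem:dual}, we want to replace $\sum_if_i$ by a weighted sum of $k$ of its terms without changing $\sum_ia_i$. The next lemma is a variant of \cite[Theorem 2]{Sie}, and its proof follows the scheme of \cite{Mat,Sie}. We include it because we must select among the given terms and preserve a linear equation. The net is built as in \cite{BI}.

\begin{lem}\label{lem:thin}
Let $\bb_1,\dots,\bb_N\in\R^n$ be nonzero.
\begin{enumerate}
\item[a)] If $N$ is large and all $|\bb_i|\le1$, there is a $\chi\in[-1,1]^N$, orthogonal to two prescribed vectors and with at least $N/4$ entries equal to $-1$, such that
\[
\Big|\sum_i\chi_i(\bb_i\T\x)_+^2\Big|\lesssim N^{1-\alpha}\sqrt{\log N}\,|\x|^2\quad\text{for all }\x\in\R^n .
\]
\item[b)] Let $W=\sum_i|\bb_i|^2$, let $a_1,\dots,a_N\in\R$, and let $k$ be large. There is a $\rho\in\R^N_+$ with at most $k$ nonzero entries such that $\sum_i\rho_ia_i=\sum_ia_i$ and
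\[
\Big|\sum_i(\rho_i-1)(\bb_i\T\x)_+^2\Big|\lesssim Wk^{-\alpha}\sqrt{\log k}\,|\x|^2\quad\text{for all }\x\in\R^n .
\]
\end{enumerate}
\end{lem}
\begin{proof}
a) For a unit vector $\x$ put $H(\x)=\x+\frac1N\sum_{i\colon\bb_i\T\x>0}\bb_i$. This point maximizes the scalar product with $\x$ over the Minkowski sum of the unit ball and the segments $[0,\bb_i/N]$. So it lies on the boundary of that body, which is the image of the sphere of radius $3$ under the $1$-Lipschitz nearest point map. Hence, for $0<\varepsilon<1$, there is a set $U$ of $O(\varepsilon^{-d})$ unit vectors such that every unit vector $\x$ has a $\uu\in U$ with $|H(\x)-H(\uu)|\le\varepsilon$.

Let $D$ be the set of $i$ for which exactly one of $\bb_i\T\x$ and $\bb_i\T\uu$ is positive. Then
\[
|\x-\uu|^2+\frac1N\sum_{i\in D}|\bb_i\T(\x-\uu)|=(H(\x)-H(\uu))\T(\x-\uu)\le\varepsilon|\x-\uu| .
\]
Thus $|\x-\uu|\le\varepsilon$. Since $|\bb_i\T\x|\le|\bb_i\T(\x-\uu)|\le\varepsilon$ for $i\in D$, we get $\sum_{i\in D}(\bb_i\T\x)^4\le N\varepsilon^5$.

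Choose $\varepsilon\asymp N^{-1/d}$ with $n^2|U|+2\le N/32$. In Proposition~\ref{prop:tools}\,a), use thresholds $\lambda_j=0$ to impose the two prescribed equations and $\sum_{i\colon\bb_i\T\uu>0}\chi_i\bb_i\bb_i\T=0$ for all $\uu\in U$. Under these equations,
\[
\sum_i\chi_i(\bb_i\T\x)_+^2=\sum_{i\in D}\pm\chi_i(\bb_i\T\x)^2=\vv_\x\T\chi,\qquad |\vv_\x|\le\sqrt{N\varepsilon^5}\lesssim N^{1-\alpha},
\]
where $\vv_\x$ does not depend on $\chi$. We can also include the vectors $\vv_\x$, for $\x$ in an $N^{-3}$-net of the sphere, with thresholds $O(\sqrt{\log N})$. The sum is $2N$-Lipschitz on the sphere and $\alpha\le3$, so the estimate extends to all $\x$.

b) Start with all $\rho_i=1$. Suppose that $\rho$ has $m>k$ nonzero entries and $\sum_i\rho_i|\bb_i|^2=W$. Then $\lceil m/2\rceil$ of these indices satisfy $\rho_i|\bb_i|^2\le2W/m$. Apply a) to the corresponding vectors $\sqrt{\rho_im/(2W)}\,\bb_i$, prescribing $\sum\chi_i\rho_ia_i=\sum\chi_i\rho_i|\bb_i|^2=0$, and replace these $\rho_i$ by $(1+\chi_i)\rho_i$. At most $7m/8$ nonzero entries remain, and the error of this step is $O(Wm^{-\alpha}\sqrt{\log m}\,|\x|^2)$. Repeat until $m\le k$ and add the errors.
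\end{proof}

The lemma cannot be applied directly to the vectors $\bb_i/\sqrt{c_i}$, because $\|p\|\le1$ does not bound $\sum_i|\bb_i|^2/c_i$. We therefore sort the leaves into few classes and use different coordinates for each class.

\begin{thm}\label{thm:upper}
If $\KK$ is generated by $r$ vectors, then $\delta_k(\KK)\lesssim k^{-\alpha}(\log k)^{r\alpha+1/2}$ for $k\ge2$.
\end{thm}
\begin{proof}
Scale the generators $\vv_1,\dots,\vv_r$ so that every unit vector in $\KK$ equals $\sum_j\lambda_j\vv_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. This is possible by Carath\'eodory's theorem. Let $\Mb\in\LL_k^S$ with $\|\Mb\|\le1$, let $p$ be as in Lemma~\ref{lem:dual}\,a), and put $\beta_i=\max_j(\bb_i\T\vv_j)_+$.

Since $\bb_i\T\x\le\beta_i|\x|$ on $\KK$, the one-leaf form $\beta_i(|\x|^2+y_i^2)+c_iy_i^2-2y_i\bb_i\T\x$ is copositive. Hence $a_i\ge-(n+1)\beta_i$. The leaves with $\beta_i\le k^{-3}|\bb_i|$ therefore contribute at least $-(n+1)k^{-3}$ to $\langle p,\Mb\rangle$, and we delete them.

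The \emph{type} of a remaining leaf $i$ is $(m_1,\dots,m_r)$, where $m_j$ is the least nonnegative integer with $|\bb_i\T\vv_j|\le2^{m_j}\beta_i$. There are at most $J=O((\log k)^r)$ types. Fix one, let $\mathsf A$ have the columns $2^{-m_j}\vv_j$, and put $\mathsf G=(\mathsf A\mathsf A\T)^{1/2}$. This matrix is invertible, and $|\mathsf G\bb_i|^2\le r\beta_i^2$ for the leaves of this type.

Let $\x=\sum_j\lambda_j\vv_j\in\KK$ be a unit vector, written as above, with $\bb_i\T\x>0$ for some leaf of this type. If $m_j\ge1$, then $\bb_i\T\vv_j<-2^{m_j-1}\beta_i$, which forces $2^{m_j}\lambda_j\le2$. The last inequality also holds if $m_j=0$. So $\x$ is the image under $\mathsf A$ of a vector in $[0,2]^r$, and $|\mathsf G^{-1}\x|^2\le4r$. At all other unit vectors of $\KK$, every $f_i$ of this type vanishes.

For each type, apply Lemma~\ref{lem:thin}\,b) to the vectors $\mathsf G\bb_i/\sqrt{c_i}$ with $\lfloor k/J\rfloor$ in place of $k$, and evaluate the result at $\mathsf G^{-1}\x$. The values of $W$ add up to at most
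\[
r\sum_i\beta_i^2/c_i\le r\sum_j\sum_if_i(\vv_j)\le r\sum_jq(\vv_j)\lesssim1 .
\]
We obtain $\rho\ge0$ with at most $k$ nonzero entries such that $\sum_i\rho_ia_i=\sum_ia_i$ and $\sum_i\rho_if_i\le q+\Delta|\x|^2$ on $\KK$, where $\Delta\lesssim(k/J)^{-\alpha}\sqrt{\log k}$. By Lemma~\ref{lem:dual}\,c), the original form satisfies $\langle p,\Mb\rangle\ge-n\Delta-(n+1)k^{-3}$.
\end{proof}

\section{A matching lower bound for heads of order at least three}\label{sec:lower}

Our examples are moment matrices in which some diagonal entries are lowered by a small amount $\eta$. The following lemma describes what must happen if this destroys local completability.

\begin{lem}\label{lem:transfer}
Let $R\ge1$ and $0<\eta\le1$. Let $\mu$ be a probability measure on $\{\x\in\KK\colon|\x|\le R\}$, let $\ell_1,\dots,\ell_S$ be linear forms of norm at most $R$, and let $P\subseteq\irg1S$. Assume that
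\begin{enumerate}
\item[i.] for $i\in P$, all eigenvalues of $\int_{\{\ell_i\ge1/R\}}\x\x\T d\mu$ are at least $1/R$;
\item[ii.] there are weights $w_i\ge0$ with $\sum_{i\in P}w_i=1$ and $\sum_iw_i\le R$, and a quadratic form $q^*$ with coefficients bounded by $R$, such that $s^*=q^*-\sum_iw_i(\ell_i)_+^2$ is nonnegative on $\KK$ and $\int s^*d\mu\le\eta/2$.
\end{enumerate}
Then $\delta_k(\KK)\gtrsim\eta$, or there are a set $I$ of at most $k$ leaves, a quadratic form $q$, numbers $c_i>0$ and vectors $\xi_i\in\R^n$ such that
\begin{equation}\label{eq:F}
F(\x)=q(\x)-\sum_{i\in I}\left(c_i\ell_i(\x)+2\xi_i\T\x\right)\ell_i(\x)_+
\end{equation}
satisfies
\begin{equation}\label{eq:Fprop}
F\ge0\text{ on }\KK,\qquad\int F\,d\mu<\eta,\qquad\sum_{i\in I\cap P}c_i=1,\qquad\sum_{i\in I\cap P}|\xi_i|\lesssim\sqrt\eta .
\end{equation}
The constants depend only on $n$ and $R$.
\end{lem}
\begin{proof}
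Define $\Mb$ by
\[
\Xb=\int\x\x\T d\mu,\qquad\z_i=\int(\ell_i)_+\x\,d\mu,\qquad Y_i=\int(\ell_i)_+^2d\mu-\eta\mathbf 1_P(i).
\]
The form $p^*=q^*+\sum_iw_i(y_i^2-2y_i\ell_i)$ is copositive, and $\langle p^*,\Mb\rangle=\int s^*d\mu-\eta\le-\eta/2$. Both $\|p^*\|$ and $\|\Mb\|$ are $O(1)$. So $\Mb\in\LL_k^S$ implies $\delta_k(\KK)\gtrsim\eta$.

Otherwise, some copositive form $p$ on a set $I$ of at most $k$ leaves, with all $c_i>0$, has $\langle p,\Mb\rangle<0$. Write $\bb_i\T\x=c_i\ell_i+\xi_i\T\x$. Substituting $y_i=(\ell_i)_+$ into $p$ gives \eqref{eq:F}. Thus $F\ge0$ on $\KK$, and $\langle p,\Mb\rangle=\int Fd\mu-\eta\sum_{I\cap P}c_i$. After scaling $p$, the first three properties in \eqref{eq:Fprop} hold.

By Lemma~\ref{lem:dual}\,b), we have $F\ge\sum_{i\in I}c_iE_i(\xi_i/c_i,\x)$ on $\KK$, where
\[
E_i(\zeta,\x)=(\ell_i+\zeta\T\x)_+^2-(\ell_i)_+^2-2(\ell_i)_+\zeta\T\x\ge0 .
\]
The function $\zeta\mapsto\int E_i\,d\mu$ is convex and vanishes at zero. For $i\in P$ and $|\zeta|\le R^{-2}$ it is at least $|\zeta|^2/R$, because $E_i=(\zeta\T\x)^2$ wherever $\ell_i\ge1/R$ and $|\x|\le R$. Hence it is $\gtrsim\min\{|\zeta|,|\zeta|^2\}$ for all $\zeta$. The last property now follows from $|\zeta|\le\sqrt\eta+\min\{|\zeta|,|\zeta|^2\}/\sqrt\eta$.
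\end{proof}

To exclude the second alternative, we select the forms $\ell_i$ at random from a grid. We will show that a few points sampled from $F$ would identify many of the selected forms, whereas a random selection has no such short description. This use of Maurey's empirical method \cite{Pis} is in the spirit of \cite{RV}. The variances are controlled by the fact that $d$ points determine a hyperplane, a device familiar from estimates for plane transforms \cite{Dru}.

\begin{thm}\label{thm:lower}
For every ground cone with $n\ge3$ we have $\delta_k(\KK)\gtrsim k^{-\alpha}(\log k)^{-98}$ for $k\ge2$.
\end{thm}
\begin{proof}
After a linear change of coordinates, $\KK$ contains all points $(1,\bt,u)$ with $(\bt,u)$ in
\[
\Omega=[0,1]^{d-1}\times[-d-2,d+2].
\]
Let $\mu$ be the uniform distribution on these points. For a large integer $m$ put
\[
L=\log m,\qquad h=\frac1{mL},\qquad k=\lfloor m^dL^{-56}\rfloor,\qquad\eta=h^3k^{-\frac{d-1}{2d}}L^{-4}.
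\]
Since $d\ge2$, we have $\frac{d-1}{2d}\ge\frac14$ and $\alpha\le\frac74$. Therefore
\begin{equation}\label{eq:eta}
\eta\ge m^{-d\alpha}L^7\gtrsim k^{-\alpha}(\log k)^{-98}.
\end{equation}
By monotonicity of $\delta_k$, it suffices to prove $\delta_k(\KK)\gtrsim\eta$ for these values of $k$.

\emph{Step 1: test functions.} Let $\Gamma$ be the set of the $m^d$ affine functions $\gamma(\bt)=\gamma_0+\bar\gamma\T\bt$ with coefficients in $\{0,\frac1m,\dots,\frac{m-1}m\}$. We regard $\ell_\gamma=u-\gamma(\bt)$ as a linear form on $\R^n$.

Fix smooth probability densities $\omega_1,\dots,\omega_{2d-1}$ with compact supports in $(0,1)^{d-1}$, such that any $d$ points from $d$ different supports are affinely independent. Small neighborhoods of points in general position will do. Fix also an even smooth function $\phi$ supported in $[-1,1]$, with $\phi(0)=1$ and with vanishing moments of orders $0,\dots,d$. Put
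\[
\psi_{\gamma,\nu}(\bt,u)=\omega_\nu(\bt)\,\phi'''(\ell_\gamma/h),\qquad
T_{\gamma,\nu}=\{(\bt,u)\colon\bt\in\operatorname{supp}\omega_\nu,\ |\ell_\gamma|\le h\}.
\]
The function $\psi_{\gamma,\nu}$ is bounded by $O(1)$, is $O(1/h)$-Lipschitz, and vanishes outside $T_{\gamma,\nu}\subseteq\Omega$.

\emph{Step 2: choice of the leaves.} Fix an $m^{-2d}$-net $\Omega_0$ of $\Omega$ with $m^{O(1)}$ points. Consider an integer $j\in[L,k]$ and a list of $\lfloor j/L\rfloor$ points of $\Omega_0$. Let $e_{\gamma,\nu}$ be the average of $\psi_{\gamma,\nu}$ over the list, and let $e_\gamma$ be the median of $e_{\gamma,1},\dots,e_{\gamma,2d-1}$. The $\lceil jL^2\rceil$ elements of $\Gamma$ with the largest $|e_\gamma|$, with ties broken in a fixed order, form what we call a \emph{$j$-set}. There are at most $e^{O(j)}$ lists, and hence at most that many $j$-sets.

Include each $\gamma$ in a set $\Gamma_0$ independently with probability $L^{-3}$. A given $j$-set contains at least $j/2$ elements of $\Gamma_0$ with probability at most $(4e/L)^{j/2}$. The sum of $e^{O(j)}(4e/L)^{j/2}$ over $j\ge1$ tends to zero as $m\to\infty$. So we can fix $\Gamma_0$ such that $N=|\Gamma_0|\ge m^d/(2L^3)$ and
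\begin{equation}\label{eq:random}
|D\cap\Gamma_0|<j/2\quad\text{for all integers $j\in[L,k]$ and all $j$-sets $D$.}
\end{equation}

Apply Lemma~\ref{lem:thin}\,a) to the forms $\ell_\gamma$, $\gamma\in\Gamma_0$, scaled by a common constant. The leaves are indexed by $\Gamma_0$. Leaf $\gamma$ receives the form $\ell_\gamma$ if $\chi_\gamma\ge0$ and the form $-\ell_\gamma$ otherwise, and its weight is $|\chi_\gamma|/\|\chi\|_1$. We have $(-\ell)_+^2=\ell^2-\ell_+^2$ and $\|\chi\|_1\ge N/4$. So the weighted sum of the squared positive parts differs from a quadratic form $q_0$ with bounded coefficients by at most $\Delta|\x|^2$, where
\[
\Delta\lesssim N^{-\alpha}\sqrt L\lesssim m^{-d\alpha}L^6 .
\]
By \eqref{eq:eta}, condition ii.\ of Lemma~\ref{lem:transfer} holds with $P=\Gamma_0$ and $q^*=q_0+\Delta|\x|^2$. Condition i.\ holds with a constant $R$, since $\ell_\gamma\ge1$ for $u\ge d+1$ and $\ell_\gamma\le-1$ for $u\le-1$. It remains to show that no $F$ satisfies \eqref{eq:F} and \eqref{eq:Fprop}. Suppose that one does.

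\emph{Step 3: reading off the coefficients of $F$.} Using $(-\ell)_+=\ell_+-\ell$, we can write on $\Omega$
\[
F=\tilde q-\sum_{\gamma\in\Gamma}\left(\tfrac12\beta_\gamma(\ell_\gamma)_+^2+\zeta_\gamma(\bt)(\ell_\gamma)_+\right).
\]
Here $\tilde q$ is quadratic, the $\zeta_\gamma$ are affine, and $\beta_\gamma$ and $\zeta_\gamma$ vanish for $\gamma\notin I$. For $\gamma\in I$ we have $\beta_\gamma=\pm2c_\gamma+O(|\xi_\gamma|)$, and the coefficient norm $|\zeta_\gamma|$ is $O(|\xi_\gamma|)$. As $\sqrt\eta\le h$, this gives
\[
1\le\sum_\gamma|\beta_\gamma|\le3,\qquad\sum_\gamma|\zeta_\gamma|\lesssim h .
\]
Integrating by parts three times in $u$, we find
\[
h^{-3}\int_\Omega F\psi_{\gamma',\nu}
=\sum_\gamma\int\omega_\nu(\bt)\left[\beta_\gamma\,\phi\Big(\frac{\gamma(\bt)-\gamma'(\bt)}h\Big)-\frac{\zeta_\gamma(\bt)}h\,\phi'\Big(\frac{\gamma(\bt)-\gamma'(\bt)}h\Big)\right]d\bt .
\]
The term $\gamma=\gamma'$ equals $\beta_{\gamma'}$. The other terms with $\bar\gamma=\bar\gamma'$ vanish, since $h<1/m$.

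Now let $\|\bar\gamma-\bar\gamma'\|_\infty=\kappa/m$ with $\kappa\ge1$. Both $\phi$ and $\phi'$ are $(d+1)$-st derivatives of compactly supported smooth functions. Integrating by parts $d+1$ times in a coordinate where the slope is $\pm\kappa/m$ bounds the term by a constant times
\[
(mh/\kappa)^{d+1}\left(|\beta_\gamma|+|\zeta_\gamma|/h\right).
\]
The term vanishes unless $|\gamma_0-\gamma_0'|\le d\kappa/m$. For given $\gamma$ and $\kappa$, this leaves $O(\kappa^{d-1})$ choices of $\gamma'$. Summing over $\gamma'$, $\kappa$ and $\gamma$, and using $mh=1/L$, we obtain for every $\nu$
\begin{equation}\label{eq:read}
\sum_{\gamma\in\Gamma}\Big|h^{-3}\int_\Omega F\psi_{\gamma,\nu}-\beta_\gamma\Big|\lesssim L^{-3}.
\end{equation}

At most $k$ of the $\beta_\gamma$ are nonzero. Comparison with the harmonic series yields a $j\le k$ such that the $j$-th largest of the $|\beta_\gamma|$, call it $\tau$, satisfies $j\tau\gtrsim1/L$. Put $A=\int_\Omega F$. Then $A\lesssim\eta$, and $A>0$ by \eqref{eq:read}. If $j<L$, then $\tau\gtrsim L^{-2}$, and \eqref{eq:read} gives $A\gtrsim h^3L^{-2}$, contradicting $\eta\le h^3L^{-4}$. Hence $j\ge L$.

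\emph{Step 4: most slabs carry little mass.} Let $\pi$ be the probability measure on $\Omega$ with density $F/A$. Fix distinct indices $\nu_1,\dots,\nu_d$. If a $d$-tuple of points lies in $\prod_lT_{\gamma,\nu_l}$ and in $\prod_lT_{\gamma',\nu_l}$, then $|\gamma-\gamma'|\le2h$ at $d$ affinely independent points. By compactness of the supports, the coefficients of $\gamma-\gamma'$ are $O(h)$, so $\gamma=\gamma'$. These product sets are thus disjoint, and
\[
\sum_{\gamma\in\Gamma}\prod_{l=1}^d\pi(T_{\gamma,\nu_l})\le1 .
\]
Call a pair $(\gamma,\nu)$ \emph{light} if $\pi(T_{\gamma,\nu})\le16j^{-1/d}$. The number of $\gamma$ that belong to fewer than $d$ light pairs is at most $\binom{2d-1}d16^{-d}j\le j/4$. The number of $\gamma$ whose summand in \eqref{eq:read} exceeds $\tau/8$ for some $\nu$ is $O(jL^{-2})$, so it is also at most $j/4$. We call these at most $j/2$ elements of $\Gamma$ \emph{exceptional}.

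\emph{Step 5: a short description of many leaves.} Draw $r=\lfloor j/L\rfloor$ independent points from $\pi$. By Proposition~\ref{prop:tools}\,b) with $\lambda=O(L)$, there is an outcome in which, for all light pairs, the sample average of $\psi_{\gamma,\nu}$ differs from $\int\psi_{\gamma,\nu}d\pi$ by
\[
O\Big(\sqrt{j^{-1/d}L/r}+L/r\Big)=O\big(L^2j^{-\frac{d+1}{2d}}\big).
\]
Rounding the points to $\Omega_0$ changes the averages by $O(m^{-2d}/h)=O(1/j)$, which preserves this bound. We now have a list as in Step 2. After multiplication by $Ah^{-3}$, the error is at most a constant times
\[
k^{-\frac{d-1}{2d}}L^{-2}j^{-\frac{d+1}{2d}}\le\frac1{jL^2}\lesssim\frac\tau L ,
\]
and hence at most $\tau/8$. If $\gamma$ is not exceptional, at least $d$ of the $2d-1$ numbers $Ah^{-3}e_{\gamma,\nu}$ are therefore within $\tau/4$ of $\beta_\gamma$. So is their median $Ah^{-3}e_\gamma$.

Consider $D'=\{\gamma\colon Ah^{-3}|e_\gamma|\ge3\tau/4\}$. It contains every nonexceptional $\gamma$ with $|\beta_\gamma|\ge\tau$, and thus at least $j/2$ elements of $I\subseteq\Gamma_0$. Each of its elements is exceptional or has $|\beta_\gamma|\ge\tau/2$, so $|D'|\le j/2+6/\tau\le jL^2$. Consequently $D'$ is contained in the $j$-set of our list. This contradicts \eqref{eq:random}.
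\end{proof}

\section{Heads of order two}\label{sec:two}

We identify $\R^2_+$ with the cone over the points $(1,t)$, $t\in[0,1]$, and regard forms as functions of $t$. Given $f_1,\dots,f_S$, consider the closed convex cone
\[
\CC=\Big\{(q,\rho)\colon\rho\in\R^S_+,\ q-\sum_i\rho_if_i\ge0\text{ on }[0,1]\Big\}.
\]
The linear functional $T(q,\rho)=q(0)+q(\frac12)+q(1)+\frac1S\sum_i\rho_i$ is positive on its nonzero elements.

An extreme element with $N$ leaves turns out to be a spline with about $N/2$ zeros, which typically has height $O(N^{-3})$ between them. Cutting it in two gradually, across many zeros, gains a further factor $N^{-2}$. The cutoff is modeled on the IMS localization formula \cite{CFKS}. The difficulty is that both parts must again be splines with the given knots and nonnegative weights.

\begin{lem}\label{lem:cut}
Let $(q,\rho)$ generate an extreme ray of $\CC$, with $T(q,\rho)=1$, and let $\rho$ have $N$ nonzero entries. If $N$ is large, then for some constant $0\le e\lesssim N^{-5}$ the pair $(q+e,\rho)$ is a sum of two elements of $\CC$, each with at most $3N/4$ nonzero weights.
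\end{lem}
\begin{proof}
Put $s=q-\sum_i\rho_if_i$ and discard the leaves with $\rho_i=0$. If a pair $(q',\rho')$ satisfies $|q'-\sum_i\rho_i'f_i|\le Cs$ for some $C$, then $(q,\rho)\pm\varepsilon(q',\rho')\in\CC$ for small $\varepsilon$. By extremality, $(q',\rho')$ is then a multiple of $(q,\rho)$.

In particular, no nontrivial combination of one or two of the $f_i$ is a polynomial on $[0,1]$. Hence $\rho_if_i=w_i(\pm(t-\tau_i))_+^2$ with $w_i>0$ and, after relabeling, $0<\tau_1<\dots<\tau_N<1$. We may thus identify pairs $(q',\rho')$ with the members of the $(N+3)$-dimensional space $\mathcal V$ of continuously differentiable quadratic splines with these knots.

\emph{Counting zeros.} If $s$ vanished on some $[\tau_i,\tau_{i+1}]$, then $s\mathbf 1_{[0,\tau_i]}\in\mathcal V$ would contradict extremality. So $s$ has finitely many zeros $t_1<\dots<t_Z$ in $(\tau_1,\tau_N)$, and within $[\tau_1,\tau_N]$ it grows quadratically away from each of its zeros. Every $g\in\mathcal V$ that vanishes outside $[\tau_1,\tau_N]$ and has $g(t_j)=g'(t_j)=0$ for all $j$ therefore satisfies $|g|\le Cs$. These are $2Z+6$ linear conditions, so $N\le2Z+4$.

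Between consecutive zeros, $s''$ starts positive, becomes negative and ends positive. Each such gap thus contains at least two knots. It follows that $Z=N/2+O(1)$, and that for all but $O(1)$ indices $j$ the interval $J_j=(t_{j-1},t_{j+1})$ has length at most $1/4$ and contains exactly four knots
\[
t_j-l_1<t_j-l_2<t_j+r_2<t_j+r_1,\qquad l_2,r_2>0 .
\]
For these $j$ we have $s=\sigma_j(t-t_j)^2$ near $t_j$, with $\sigma_j>0$. Since $s''$ is negative just beyond the two inner knots, these knots carry terms $w(t-t_j-r_2)_+^2$ and $w'(t_j-l_2-t)_+^2$ with $w,w'\ge\sigma_j$. Evaluate the former at $1$ if $t_j\le\frac12$, and the latter at $0$ otherwise. This gives $\sum_j\sigma_j\le16(q(0)+q(1))\le16$.

By Markov's inequality, we can select $m\gtrsim N$ even indices $j_1<\dots<j_m$ of this kind in $[Z/3,2Z/3]$ for which both $\sigma_j$ and the length of $J_j$ are $O(1/N)$. Their intervals are disjoint.

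\emph{A single cut.} Fix a selected $j$, shift $t_j$ to the origin, and write $\sigma=\sigma_j$. The function
\[
B_l(t)=\frac{l_1l_2}{2(l_1-l_2)}\left[(1+t/l_2)_+^2-(1+t/l_1)_+^2\right]
\]
is nonpositive for $t\le0$ and equals $t+\frac12(l_1^{-1}+l_2^{-1})t^2$ for $t\ge-l_2$. Define $B_r$ in the same way from $r_1,r_2$, and put
\[
u=\frac{2\sigma}{l_1^{-1}+l_2^{-1}+r_1^{-1}+r_2^{-1}},\qquad
g_j(t)=\begin{cases}uB_l(t),&t\le0,\\ s(t)-uB_r(-t),&t\ge0.\end{cases}
\]
The two formulas give the same polynomial near zero, so $g_j\in\mathcal V$. It equals $0$ for $t\le-l_1$ and $s$ for $t\ge r_1$. Note that $u\le2\sigma\min\{l_2,r_2\}$.

We claim that the weight vector of $g_j$ lies between $0$ and $\rho$. The jumps of $g_j''/2$ at $-l_1$ and $-l_2$ are
\[
-\frac{ul_2}{2l_1(l_1-l_2)}\in\Big[-\frac{\sigma l_2}{l_1-l_2},0\Big]
\qquad\text{and}\qquad
\frac{ul_1}{2l_2(l_1-l_2)}\in\Big[0,\frac{\sigma l_1}{l_1-l_2}\Big].
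\]
From $s'(-l_1)>0$ and $s'(-l_2)=-2\sigma l_2$ we get $s''/2\le-\sigma l_2/(l_1-l_2)$ between these knots. So the jump of $s''/2$ is at most $-\sigma l_2/(l_1-l_2)$ at $-l_1$, and at least $\sigma l_1/(l_1-l_2)$ at $-l_2$. This proves the claim at the two left knots. The mirror argument for $s-g_j$ proves it at the two right knots, and it is clear at all others.

\emph{Averaging the cuts.} Put $\theta=\pi/(2m)$, $\chi_\nu=\sin^2(\nu\theta)$, $\lambda_\nu=\chi_\nu-\chi_{\nu-1}$ and $g=\sum_{\nu=1}^m\lambda_\nu g_{j_\nu}$. This is a convex combination, so $g$ and $s-g$ have nonnegative weights. The spline $g$ uses no knot to the left of $J_{j_1}$, and $s-g$ uses none to the right of $J_{j_m}$. Each thus omits at least $2Z/3-4\ge N/4$ knots.

Outside the selected intervals, $g$ is locally a nonnegative multiple of $s$. On $J_{j_\nu}$ it equals $\chi_{\nu-1}s+\lambda_\nu g_{j_\nu}$. In the local coordinate, this function is nonnegative for $t\le-l_1$ and for $t\ge0$, and it is concave on $[-l_1,-l_2]$. On $[-l_2,0]$, the inequality $\lambda_\nu\le2\theta\sqrt{\chi_{\nu-1}}+\theta^2$ gives
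\[
g(t)\ge\sigma\left(\chi_{\nu-1}t^2-2\lambda_\nu l_2|t|\right)\ge-6\sigma\theta^2l_2^2 .
\]
Each of $\sigma,\theta,l_2$ is $O(1/N)$, so $g\ge-O(N^{-5})$ on $[0,1]$. By symmetry, with cosines in place of sines, the same holds for $s-g$. For a suitable $e\lesssim N^{-5}$, the required summands are $g+e/2$ and $s-g+e/2$.
\end{proof}

\begin{thm}\label{thm:two}
We have $\delta_k(\R^2_+)\asymp k^{-5}$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Let $k$ be large, let $\Mb\in\LL_k^S$ with $\|\Mb\|\le1$, and let $p$ be as in Lemma~\ref{lem:dual}\,a). Form $\CC$ from its functions $f_i$ and put $\Lambda(q,\rho)=\Qb\bullet\Xb+\sum_i\rho_ia_i$. Let $\varepsilon_N\ge0$ be minimal such that $\Lambda\ge-\varepsilon_NT$ on all elements of $\CC$ with at most $N$ nonzero weights. By Lemma~\ref{lem:dual}\,c), $\varepsilon_N=0$ for $N\le k$.

Every element of $\CC$ is a sum of generators of extreme rays that use no additional leaves. Adding $e$ to $q$ raises $\Lambda$ by at most $e$ and $T$ by $3e$. For $N>k$, Lemma~\ref{lem:cut} therefore gives
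\[
1+\varepsilon_N\le\max\left\{1+\varepsilon_{N-1},\ (1+CN^{-5})(1+\varepsilon_{\lfloor3N/4\rfloor})\right\}
\]
with an absolute constant $C$. Hence $1+\varepsilon_S\le\prod_{\nu\ge0}(1+C(3/4)^{5\nu}k^{-5})=1+O(k^{-5})$. The form $p$ corresponds to the element with all $\rho_i=1$, for which $T\lesssim1$. So $-\langle p,\Mb\rangle\lesssim k^{-5}$.

\emph{Lower bound.} Put $m=k+2$, $h=1/(12m)$ and $t_j=(4j-2)h$ for $j\in\irg1{3m}$. Let $\mu$ be uniform on these points. We take the $6m$ forms $t_j-h-t$ and $t-t_j-h$, and let $P$ consist of those whose knot lies between $t_{m+1}$ and $t_{2m}$. These knots lie in $[\frac13,\frac23]$, so condition i.\ of Lemma~\ref{lem:transfer} holds with a constant $R$.

Consider the $4h$-periodic spline that equals $(t-t_j)^2$ for $|t-t_j|\le h$ and $2h^2-(t-t_j-2h)^2$ for $|t-t_j-2h|\le h$. It is nonnegative and vanishes on the support of $\mu$. On $[0,1]$ it is a quadratic minus $2\sum_i(\ell_i)_+^2$. Dividing it by $4(m-1)$ verifies condition ii.\ for every $\eta>0$. It remains to exclude \eqref{eq:F} and \eqref{eq:Fprop} for $\eta=cm^{-5}$ with a small constant $c$.

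Suppose that such an $F$ exists, and set $c_i=0$ and $\xi_i=0$ for $i\notin I$. The function $F$ is continuous and piecewise quadratic. At knot $i$, its first derivative jumps by $O(|\xi_i|)$ and its second derivative by $\pm2c_i+O(|\xi_i|)$. For $j\in\irg{m+1}{2m}$ write
\[
F(t_j+h\theta)=v_j+u_j\theta+\sigma_j\theta^2\qquad(|\theta|\le1),
\]
and put $V=\sum_jv_j$, $U=\sum_j|u_j|$ and $\Sigma=\max_j|\sigma_j|$. For $j<2m$, let $\kappa_j$ be $h$ times the sum of $|\xi_i|$ over the two knots between $t_j$ and $t_{j+1}$, and let $\kappa=\sum_j\kappa_j$. By \eqref{eq:Fprop}, $v_j\ge0$, $V\le3m\eta$ and $\kappa\lesssim\sqrt\eta/m$.

The trapezoidal rule is exact for $F'$ on $(t_j+h,t_{j+1}-h)$. It gives
\[
(v_{j+1}+3\sigma_{j+1})-(v_j+3\sigma_j)=2(u_j+u_{j+1})+O(\kappa_j).
\]
One of these $k+1$ gaps contains no knot from $I$, and there $8\sigma_j=u_{j+1}-u_j$. Summing the displayed equations from that gap onward, in both directions, yields $\Sigma\lesssim V+U+\kappa$.

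On the other hand, $F\ge0$ gives $|u_j|\le v_j/\theta+\Sigma\theta$ for $0<\theta\le1$, so $U\le V/\theta+m\Sigma\theta$. Taking $\theta$ to be a sufficiently small multiple of $1/m$, we obtain $\Sigma+U\lesssim mV+\kappa$.

Finally, on $(t_j+h,t_{j+1}-h)$ we have $h^2|F''|\lesssim\Sigma+|u_j|+|u_{j+1}|+\kappa_j$. Adding up the jumps of $F''$ gives
\[
1=\sum_{i\in P}c_i\lesssim h^{-2}(m\Sigma+U+\kappa)\lesssim m^5\eta+m^2\sqrt\eta\le c+\sqrt c ,
\]
which is false for small $c$.
\end{proof}

\section{Discussion of nonpolyhedral ground cones}\label{sec:general}

Theorem~\ref{thm:lower} applies to all ground cones with $n\geq 3$, but Theorem~\ref{thm:upper} does not. Convergence persists in general, although it can be slower.

\begin{prop}\label{prop:general}
For $k\ge2$ the following statements hold.
\begin{enumerate}
\item[a)] Every ground cone satisfies $\delta_k(\KK)\lesssim\sqrt{\log k/k}$.
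\item[b)] For $n\ge3$, the second-order cone $\KK=\{(x_1,\bar\x)\colon|\bar\x|\le x_1\}$ satisfies $\delta_k(\KK)\gtrsim k^{-\frac12-\frac2{n-2}}$. For $n\ge7$ this exceeds $k^{-\alpha}$ by a positive power of $k$.
\end{enumerate}
\end{prop}
\begin{proof}
a) Take $\Mb$ and $p$ as in the proof of Theorem~\ref{thm:upper}, and put $\pi_i=c_i+2\|\bb_i\|_1$. Then $\sum_i\pi_i\le1$ and $|a_i|\le\pi_i$. In each of $k$ independent trials, draw leaf $i$ with probability $\pi_i$ and nothing with the remaining probability. Let $\rho_i$ be the number of draws of $i$ divided by $k\pi_i$, so that $\sum_i\rho_i\pi_i\le1$.

For $0<\varepsilon<1$ put $g_i=(\bb_i\T\x)_+^2/(c_i+\varepsilon\pi_i)$. At a unit vector $\x\in\KK$, the number $u_i=\varepsilon g_i/\pi_i$ is at most $\varepsilon\pi_i/(c_i+\varepsilon\pi_i)$. Hence $e^{u_i}-1\le u_i/(1-u_i)\le\varepsilon f_i/\pi_i$, and
\[
\mathbb E\exp\Big(\varepsilon k\sum_i\rho_ig_i\Big)=\Big(1+\sum_i\pi_i(e^{u_i}-1)\Big)^k\le e^{\varepsilon kq(\x)} .
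\]
So $\sum_i\rho_ig_i(\x)>q(\x)+\varepsilon$ has probability at most $e^{-k\varepsilon^2}$. Both sides are $O(1/\varepsilon)$-Lipschitz on the unit ball. Take $\varepsilon$ to be a large multiple of $\sqrt{\log k/k}$ and use an $\varepsilon^2$-net. With probability above $1/2$, we get $\sum_i\rho_ig_i\le q+O(\varepsilon)|\x|^2$ on $\KK$.

By Chebyshev's inequality, $|\sum_i(\rho_i-1)a_i|\le2/\sqrt k$ with probability at least $3/4$. When both events occur, Lemma~\ref{lem:dual}\,c) with $c_i+\varepsilon\pi_i$ in place of $c_i$ gives $\langle p,\Mb\rangle\ge-O(\varepsilon)$.

b) Let $\Xb$ be a multiple of an interior point of $\CPP(\KK)$, so large that $\Xb-\vv\vv\T\in\CPP(\KK)$ for all $\vv=(1,\uu)$ with $|\uu|=1$. Put $S=\lceil(X_{11}+1)^2\rceil k$. Choose unit vectors $\uu_1,\dots,\uu_S\in\R^{n-1}$ with pairwise angles at least $2\theta$, where $\theta\asymp k^{-1/(n-2)}$. Set $\z_i=(1,\uu_i)/\sqrt k$ and $Y_i=1$. For $|I|\le k$, convexity gives $\Xb-\sum_{i\in I}\z_i\z_i\T\in\CPP(\KK)$. Adding the factors $(\z_i,\mathbf e_i)$, $i\in I$, completes the leaves in $I$. Hence $\Mb\in\LL_k^S$.

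Put $\ell_i=\uu_i\T\bar\x-x_1\cos\theta$ and $\tau=1-\cos\theta$. At each point of $\KK$, at most one $\ell_i$ is positive, and it is at most $\tau x_1$. So
\[
p=\tau\sqrt S\,x_1^2+\sum_i\big(\tau y_i^2/\sqrt S-2y_i\ell_i\big)
\]
is copositive. It has $\|p\|\lesssim S$ and $\langle p,\Mb\rangle=\tau\sqrt S\,(X_{11}+1-2\sqrt{S/k})\le-\tau\sqrt S$. Therefore $\delta_k(\KK)\gtrsim\tau/\sqrt S$, as claimed.
\end{proof}

\section{Application to sparse relaxations}\label{sec:appl}

The cones $\LL_k^S$ interpolate between the sparse relaxation of \cite{BGMP,G23,G25} and the exact formulation, using conic constraints of order $n+k$. When the only other constraint is a bound on the entries, our results determine the worst-case gap of this hierarchy.

\begin{prop}
For an arrowhead form $p$, let $v_k(p)$ and $v(p)$ be the minima of $\langle p,\Mb\rangle$ subject to $\|\Mb\|\le1$ over $\LL_k^S$ and over $\CCP^S$, respectively. Then
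\[
\delta_k(\KK)\le\sup_{S\ge1,\ \|p\|\le1}\big(v(p)-v_k(p)\big)\le2\delta_k(\KK).
\]
\end{prop}
\begin{proof}
Copositive forms have $v(p)=0$, so the first inequality follows from Lemma~\ref{lem:dual}\,a). If $\Mb$ is feasible for $v_k(p)$, choose $\Mb'\in\CCP^S$ within distance $\delta_k$ of it. Then $\Mb'/(1+\delta_k)$ is feasible for $v(p)$ and lies within $2\delta_k$ of $\Mb$.
\end{proof}

\section*{Conclusion and outlook}

Completely positive completion of arrowhead matrices has no finite Helly number once the head has order two or more. It does satisfy an approximate Helly theorem, whose error is independent of the number of leaves. We determined the exponent of this error for all nonnegative orthants and for all polyhedral ground cones of dimension at least three.

Some questions remain open. We made no attempt to optimize the logarithmic factors for $n\ge3$, and we do not know whether any are needed. For second-order cones, our upper and lower bounds have different exponents. Finally, the nearby completable matrix need not satisfy linear equations that the given matrix satisfies. Transferring our rates to equality-constrained relaxations such as those in \cite{G25} would therefore require an additional error bound.

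\end{document}
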